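# Clustering under a Hierarchical Facility Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

We treat the hierarchical facility costs of Svitkina and Tardos as a hard budget rather than as a term of the objective. The resulting problems generalize $k$-supplier and $k$-median. We assume metric distances and the same cost tree, of arbitrary depth, at all facilities. We give a 29-approximation algorithm for minimizing the largest connection distance. When each client has its own radius, we show that any fractional assignment respecting the radii can be rounded with no increase in facility cost, while stretching each radius by a factor of at most 352. From this we derive a constant-factor approximation for the sum of distances, as a special case of a result for sums of convex functions of the distances. The algorithms for these problems are deterministic, run in polynomial time, and never exceed the budget.

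## 1 Introduction

In facility location, the cost of the facilities is added to the distances traveled by the clients. In the $k$-center, $k$-supplier and $k$-median problems, the facilities are instead limited by a hard constraint, and only the distances are optimized. This second formulation is the appropriate one when money and distance cannot be exchanged, or when every client needs an individual guarantee.

Svitkina and Tardos [14] introduced hierarchical facility costs, in which the clients are the leaves of a tree of services, and a facility pays for each service on the path from the root to one of its clients. When all facilities use the same tree, they approximate the sum of facility and connection costs within $4.237+\epsilon$, regardless of the depth. Their analysis trades the two costs against each other, and bounds the distances only in total. In this paper we ask whether independence of the depth survives when the facility cost is a budget that cannot be exceeded, and when the distances are bounded client by client. We show that it does.

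**Our models and methods.** The input contains a set of facilities $\mathcal F$, a set of clients $\mathcal D$, a metric $d$ on $\mathcal F\cup\mathcal D$, and a rooted tree $T$ with leaf set $\mathcal D$ and node costs $c_v\ge0$. Let $\mathcal D_v$ be the set of clients in the subtree of $v$. Under an assignment $f:\mathcal D\to\mathcal F$, node $v$ is paid for once at each facility that serves a client of $\mathcal D_v$. So the facility cost of [14] is
$$cost(f)=\sum_{v\in T}c_v\,|f(\mathcal D_v)|.$$

**Definition 1.1** *In clustering under a hierarchical budget, we are also given a number $B\ge\sum_v c_v$, and must find an assignment $f$ with $cost(f)\le B$. The* center *objective is to minimize $\max_j d(j,f(j))$, and the* median *objective is to minimize $\sum_j d(j,f(j))$.*

If the root has cost 1, the other nodes have cost 0, and $B=k$, these problems are $k$-supplier and $k$-median. We prove three results for this model.

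- The center objective has a 29-approximation (Theorem 3.3).
- If some assignment within the budget serves each client $j$ within a prescribed radius $r_j$, we find one within the budget that serves each $j$ within $352r_j$. A fractional assignment suffices as the hypothesis (Theorem 4.2).
- For convex nondecreasing functions $\varphi_j$ with $\varphi_j(0)=0$ that can be evaluated in polynomial time, we find an assignment within the budget for which $\sum_j\varphi_j(d(j,f(j))/\rho)$ is at most the optimal value of $\sum_j\varphi_j(d(j,f(j)))$. Here $\rho$ is a large absolute constant (Theorem 5.4). This gives a $\rho$-approximation for the median objective, for the $\ell_p$ norm with any fixed integer $p\ge 1$, and for the sum of the $h$ largest distances.

The difficulty is that the sets $f(\mathcal D_v)$ are nested. If we choose facilities for the root and then thin them out on the way down the tree, a client can lose distance at every level. In Section 2 we avoid this by sampling the fractional solution once. As we descend, the sample thins out by itself. When it is about to disappear from the neighborhood of a client, the client commits permanently to a nearby *leader*. A neighborhood without samples is unlikely to have much fractional mass, so it has few leaders.

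This loses a constant factor in cost, which we recover in Section 3. A connected group of clients either can share one facility, or has two units of fractional mass close to each of its members. Section 4 combines different radii. Section 5 chooses the radii for a convex objective by solving a knapsack problem on a laminar family.

**Motivation.** In the retail example of [14], the tree describes categories of goods, and the facilities are stores. A chain with a fixed amount to spend on stores and product lines may want every customer to be close to a store that carries the item he needs. That is the center objective. Individual radii express that some items are needed more urgently than others.

**Related work.** Service installation costs with two levels were introduced by Shmoys, Swamy and Levi [12] and by Ravi and Sinha [11]. A variant in [12] limits the number of open facilities, but keeps the service costs in the objective. If the costs at different facilities are unrelated, minimizing the facility cost alone contains set cover [12], so it is NP-hard even to decide whether a budget can be met. For identical submodular costs and the additive objective, Abbasi et al. [1] give an $O(\log\log n)$-approximation, which Elmachtoub, Natura and Neuwohner [6] show to be optimal in the value-oracle model. The algorithm of [1] also begins by sampling a fractional solution, and then treats the remaining clients through a tree embedding.

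The closest earlier result is that of [14]. By scaling, its inequalities give an $O(1/\epsilon)$-approximation for the median objective at facility cost $(3+\epsilon)B$. We know of no previous constant-factor approximation for either objective that respects $B$ on trees of unbounded depth. On a line, the problem with prescribed radii is a form of aggregation with deadlines, for which Becchetti et al. [3] lose a factor of 2 in cost and nothing in distance.

For $k$-supplier, the best possible ratio is 3 unless P = NP [7], and this lower bound carries over to our center objective. Individual radii are studied in [10, 2], and general norms in [5]. We borrow filtering from Lin and Vitter [9] and from Shmoys, Tardos and Aardal [13], and well-separated representatives from Charikar et al. [4]. Our strengthening of the linear program adapts the one that Kumar [8] used for knapsack median.

**Notation.** We write $u\preceq v$ if $u$ lies on the path from the root to $v$, including the case $u=v$. The set of facilities within distance $t$ of $j$ is $Ball(j,t)$. A *fractional assignment* is a nonnegative vector $y=(y_{iv})_{i\in\mathcal F,v\in T}$ such that
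$$y_{iv}\le y_{iu}\quad(u\preceq v),\qquad\qquad \sum_i y_{ij}=1\quad(j\in\mathcal D).$$
We put $y_v(S)=\sum_{i\in S}y_{iv}$, $|y_v|=y_v(\mathcal F)$, and $cost(y)=\sum_v c_v|y_v|$. An assignment $f$ gives a fractional assignment of the same cost, by setting $y_{iv}=1$ for $i\in f(\mathcal D_v)$ and $y_{iv}=0$ otherwise. Throughout, $\alpha=e/(e-1)<1.6$.

## 2 Sampling and leaders

In this section we describe the basic rounding procedure. It works with abstract requests, which in the next section will stand for groups of clients.

### 2.1 Tokens and requests

We are given a finite set of *tokens*. Each token $\omega$ has a mass $\mu(\omega)>0$ and is located at a facility. We are also given parameters $m>0$ and $\Delta\ge0$, and a finite set of *requests*. A request $q$ consists of a node $b(q)\in T$, a point $x_q$ of the metric, and a set $\Gamma_q$ of tokens. This set has mass at least $m$, and all its tokens are located within distance $\Delta$ of $x_q$. For a set $A$ of requests, let $\Gamma(A)=\bigcup_{q\in A}\Gamma_q$.

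A request $q$ is *live* at $v$ if $v\preceq b(q)$. Let $H_v$ be the graph on the requests live at $v$, in which two requests are adjacent if they share a token. The points of adjacent requests are within distance $2\Delta$. If $u\preceq v$, then $H_v$ is an induced subgraph of $H_u$.

Finally, for each node $v$ we are given a set $A_v$ of requests live at $v$. Let $A_v^+$ be the set of requests within four steps of $A_v$ in $H_v$. Our goal is to map each request $q$ to a nearby facility $\psi(q)$ so that the sets $\psi(A_v)$ are small.

### 2.2 The rounding procedure

Form a sample $P$ by including each token $\omega$ independently with probability $\min(1,\mu(\omega)/m)$. A request $q$ that is live at $v$ is *supported* at $v$ if some request within three steps of $q$ in $H_v$ has a token in $P$. We say that such a token supports $q$ at $v$.

If $q$ is supported at $b(q)$, let $\psi(q)$ be the location of a token that supports it there. Otherwise $q$ is an *orphan*, and we let $o(q)\preceq b(q)$ be the highest node at which it is not supported. We process the orphans in order of nondecreasing depth of $o(q)$, as follows.

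1. If some previously appointed leader $\ell$ has $o(\ell)\preceq o(q)$ and shares a token with $q$, then $q$ *follows* one such $\ell$, and $\psi(q)=\psi(\ell)$.
2. Otherwise $q$ is appointed a *leader*, and follows itself. We let $\psi(q)$ be the location of a token that supports $q$ at the parent of $o(q)$. If $o(q)$ is the root, we use any token of $\Gamma_q$ instead.

**Lemma 2.1** *Every request satisfies $d(x_q,\psi(q))\le9\Delta$. Distinct leaders $\ell,\ell'$ with $o(\ell)\preceq o(\ell')$ have disjoint token sets.*

**Proof.** A token that supports $q$ is within distance $3\cdot2\Delta+\Delta=7\Delta$ of $x_q$. Following a leader adds at most $2\Delta$. If $\ell$ and $\ell'$ shared a token, the one processed later would have become a follower in step 1. □

### 2.3 Bounding the facility cost

Fix a node $v$ and a token $\omega\in\Gamma(A_v)$. For $u\preceq v$, consider the requests that are within one step, in $H_u$, of a request in $A_v$ containing $\omega$. Let $U_u(\omega)$ be the union of their token sets. As $u$ moves from the root to $v$, these sets form a decreasing chain, which does not depend on $P$.

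For each positive integer $t$ up to the number of requests, let $U^t(\omega)$ be the smallest set in this chain that has mass at least $tm$, if there is one. Let $K_v(\omega)$ be the number of values $t$ for which $U^t(\omega)$ exists and is disjoint from $P$. Define
$$\Phi_v=|P\cap\Gamma(A_v^+)|+\frac1m\sum_{\omega\in\Gamma(A_v)}\mu(\omega)K_v(\omega).$$

**Lemma 2.2** *For every sample $P$ and every node $v$, we have $|\psi(A_v)|\le\Phi_v$.*

**Proof.** Let $q\in A_v$. If $q$ is not an orphan, then $\psi(q)$ is the location of a token in $P\cap\Gamma(A_v^+)$, because $H_{b(q)}$ is a subgraph of $H_v$.

Otherwise $q$ follows a leader $\ell$. Both $o(\ell)$ and $v$ lie on the path from the root to $b(q)$. Suppose that $o(\ell)$ is strictly below $v$. Then $\ell$ is live at $v$, and its facility was chosen using a subgraph of $H_v$. The token used belongs to a request within three steps of $\ell$, and so within four steps of $q$. Again this token is in $P\cap\Gamma(A_v^+)$.

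It remains to count the set $\mathcal L$ of leaders $\ell$ that satisfy $o(\ell)\preceq v$ and have a follower in $A_v$. Fix one such follower $q_\ell$ for each $\ell\in\mathcal L$. Let $\mathcal L(\omega)$ consist of those $\ell\in\mathcal L$ for which $\omega\in\Gamma_{q_\ell}$. Every request has mass at least $m$, so
$$m|\mathcal L|\le\sum_{\omega\in\Gamma(A_v)}\mu(\omega)|\mathcal L(\omega)|.$$
We finish by showing that $|\mathcal L(\omega)|\le K_v(\omega)$.

Assume $\mathcal L(\omega)\neq\emptyset$, and choose $\ell_1\in\mathcal L(\omega)$ for which $u=o(\ell_1)$ is highest. Every $\ell\in\mathcal L(\omega)$ is live at $u$ and within one step of $q_\ell$, so $\Gamma_\ell\subseteq U_u(\omega)$. These sets are disjoint by Lemma 2.1. Hence $\mu(U_u(\omega))\ge m|\mathcal L(\omega)|$.

Any request $q'$ that contributes to $U_u(\omega)$ is within one step of some $q\in A_v$ containing $\omega$. The sequence $\ell_1,q_{\ell_1},q,q'$ shows that $q'$ is within three steps of $\ell_1$ in $H_u$. Since $\ell_1$ is not supported at $u$, the set $U_u(\omega)$ is disjoint from $P$. So for each $t\le|\mathcal L(\omega)|$, the set $U^t(\omega)\subseteq U_u(\omega)$ exists and is disjoint from $P$. □

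**Theorem 2.3** *One can find, in deterministic polynomial time, a map $\psi$ with $d(x_q,\psi(q))\le9\Delta$ for all $q$, and*
$$\sum_v c_v|\psi(A_v)|\le\frac\alpha m\sum_v c_v\,\mu(\Gamma(A_v^+)).$$

**Proof.** A fixed set of mass at least $tm$ is disjoint from $P$ with probability at most $e^{-t}$. So $E[K_v(\omega)]\le\sum_{t\ge1}e^{-t}=1/(e-1)$, and
$$E[\Phi_v]\le\frac{\mu(\Gamma(A_v^+))}{m}+\frac{\mu(\Gamma(A_v))}{(e-1)m}\le\frac\alpha m\,\mu(\Gamma(A_v^+)).$$
The sum $\sum_vc_v\Phi_v$ is a linear combination of polynomially many indicators. Each says that a fixed token is in $P$, or that a fixed set is disjoint from $P$. The conditional expectations of these indicators are explicit products. Deciding the tokens one at a time, we can therefore find a set $P$ for which the sum is at most its expectation. Lemmas 2.1 and 2.2 complete the proof. □

## 3 Equal radii and the center objective

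In this section and the next, we fix a fractional assignment $y$, a number $\beta>0$, and for each client $j$ a set $N_j\subseteq\mathcal F$ with $y_j(N_j)\ge\beta$. We write $N(S)=\bigcup_{j\in S}N_j$.

We obtain tokens from $y$ as follows. For a facility $i$, let $0=t_0<t_1<\cdots$ be the distinct values in $\{0\}\cup\{y_{ij}:j\in\mathcal D\}$. For each $h\ge1$ there is a token $(i,h)$ of mass $t_h-t_{h-1}$, located at $i$. Let $\Gamma_j$ consist of the tokens $(i,h)$ with $i\in N_j$ and $t_h\le y_{ij}$. Then $\mu(\Gamma_j)\ge\beta$. Since $y_{ij}\le y_{iv}$ for $j\in\mathcal D_v$, we also have
$$\mu\Big(\bigcup_{j\in S}\Gamma_j\Big)\le y_v(N(S))\qquad\text{for }S\subseteq\mathcal D_v.\tag{1}$$

Creating one request per client would lose the factor $\alpha$ in cost. We remove this loss by creating requests of mass $2\beta$.

### 3.1 Defining the cells

Let $E$ be a set of clients and $r\ge0$ a radius, with $N_j\subseteq Ball(j,r)$ for all $j\in E$. Put $E_v=E\cap\mathcal D_v$. Let $G_v$ be the graph on $E_v$ in which two clients are adjacent if their distance is at most $2r$.

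For $j\in E$, take the highest node $w\preceq j$ such that the component of $j$ in $G_w$ is a clique. Such a node exists, as the leaf $j$ qualifies. We call this component $Q$ a *cell*, and $w$ its *top*. All members of $Q$ lie in the same component at $w$ and at all higher nodes, so they all define the same cell. Thus the cells partition $E$. If $w\preceq v$, then $Q\cap\mathcal D_v$ is either empty or a clique component of $G_v$.

**Lemma 3.1** *Let $Q$ be a cell whose top has a parent $u$. Then there is a client $x\in E_u$ that is within distance $2r$ of all members of $Q$ and has two distinct nonadjacent neighbors in $G_u$.*

**Proof.** Take $j\in Q$. If $j$ has two nonadjacent neighbors in $G_u$, let $x=j$. Otherwise $j$ and its neighbors form a clique, which contains $Q$. The component of $j$ in $G_u$ is not a clique, so it has a vertex $k$ exactly two steps from $j$. Let $x$ be a common neighbor of $j$ and $k$. □

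We call these two neighbors $k,k'$ of $x$ the *witnesses* of $Q$. The request of $Q$ has node $u$, point $x$, and token set $\Gamma_k\cup\Gamma_{k'}$. Since $d(k,k')>2r$, the sets $\Gamma_k$ and $\Gamma_{k'}$ are disjoint. So these requests fit Section 2 with $m=2\beta$ and $\Delta=3r$.

### 3.2 Bounding the facility cost

For use in Section 4, we count at each node only the facilities of a prescribed subset of the clients.

**Lemma 3.2** *Given sets $S_v\subseteq E_v$, one can find in polynomial time an assignment $f:E\to\mathcal F$ with $d(j,f(j))\le29r$ for all $j\in E$, and disjoint sets $\Lambda_v\subseteq S_v$ and $W_v\subseteq E_v$, such that:*

1. $\sum_vc_v|f(S_v)|\le\sum_vc_v\big(|\Lambda_v|+\frac{\alpha}{2\beta}\,y_v(N(W_v))\big)$;
2. *each member of $\Lambda_v$ is at distance more than $2r$ from all other members of $\Lambda_v\cup W_v$;*
3. *each member of $W_v$ is within distance $28r$ of a member of $S_v$.*

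**Proof.** Consider the cells that meet $S_v$. From each one whose top $w$ satisfies $w\preceq v$, put one client of $S_v$ into $\Lambda_v$. The others have their tops strictly below $v$, so their requests are live at $v$. Let $A_v$ be the set of these requests, and let $W_v$ consist of the witnesses of the requests in $A_v^+$.

Apply Theorem 2.3, and assign all clients of a cell to the facility of its request. Their distances are at most $2r+9\cdot3r=29r$. A cell whose top is the root has no request. We assign it to any facility in $N_j$ for one of its members $j$, which is within $3r$ of all its members.

Each cell uses one facility, so $|f(S_v)|\le|\Lambda_v|+|\psi(A_v)|$. Property 1 follows from Theorem 2.3 and (1).

The members of $\Lambda_v$ lie in distinct clique components of $G_v$. A witness of a request live at $v$ is the end of an induced three-vertex path in $G_v$, so its component is not a clique. This proves that $\Lambda_v$ and $W_v$ are disjoint, and proves property 2.

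For property 3, the point of a request in $A_v$ is within $2r$ of a member of $S_v$. Four steps in $H_v$ add at most $24r$, and passing to a witness adds at most $2r$. □

**Theorem 3.3** *There is a deterministic polynomial-time 29-approximation algorithm for the center objective under a hierarchical budget.*

**Proof.** By linear programming, find the smallest client–facility distance $r$ for which some fractional assignment has $cost(y)\le B$ and $y_j(Ball(j,r))=1$ for all $j$. This $r$ is at most the optimal radius. Apply Lemma 3.2 with $E=\mathcal D$, $S_v=\mathcal D_v$, $N_j=Ball(j,r)$ and $\beta=1$.

By property 2, the sets $N_j$ for $j\in\Lambda_v$ are disjoint from each other and from $N(W_v)$. Each of them has $y_v(N_j)\ge1$. As $\alpha/2<1$, we get $|\Lambda_v|+\frac\alpha2y_v(N(W_v))\le|y_v|$. Hence $cost(f)\le cost(y)\le B$. □

## 4 Different radii

Next we allow each client its own radius $r_j\ge0$, with $N_j\subseteq Ball(j,r_j)$. Handling each scale separately would charge the same fractional mass many times. We avoid this by letting a client use the facility of a nearby client of smaller radius, for as long as one is present in the subtree.

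**Lemma 4.1** *One can find in polynomial time an assignment $f$ with $d(j,f(j))\le352r_j$ for all $j$, and disjoint sets $\Lambda_v,W_v\subseteq\mathcal D_v$, such that*
$$cost(f)\le\sum_vc_v\Big(|\Lambda_v|+\frac{\alpha}{2\beta}\,y_v(N(W_v))\Big)\tag{2}$$
*and*
$$d(j,k)>r_j+r_k\qquad\text{for all }j\in\Lambda_v\text{ and }k\in(\Lambda_v\cup W_v)\setminus\{j\}.\tag{3}$$

**Proof.** Round each positive radius up to a power of two, and leave zero radii unchanged. Call the result $\hat r_j\le2r_j$ the *class* of $j$. A client $j\in\mathcal D_v$ is *exposed* at $v$ if no client of smaller class in $\mathcal D_v$ is within distance $30\hat r_j$ of $j$.

Apply Lemma 3.2 to each class $r$, using as $S_v$ the set $S_v^r$ of its clients exposed at $v$. This gives a preliminary assignment $f_0$ of all clients, and sets $\Lambda_v^r$ and $W_v^r$. Let $\Lambda_v$ and $W_v$ be their unions over $r$.

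Every member of $\Lambda_v^r\cup W_v^r$ is within $28r$ of a client in $S_v^r$. It is therefore at distance more than $2r$ from every client of smaller class in $\mathcal D_v$. Together with property 2 of Lemma 3.2, this proves (3). It also shows that the sets $N(W_v^r)$ for different $r$ are disjoint. Summing property 1 over the classes, we find that $\sum_vc_v\sum_r|f_0(S_v^r)|$ is at most the right-hand side of (2).

Call a pair $(r,i)$ *active* at $v$ if $i\in f_0(S_v^r)$. Working from the root down, we choose a facility $h_v(r,i)$ for each pair active at $v$. Let $X_v$ be the set of facilities chosen at $v$. We maintain that $X_v\subseteq X_u$ when $u$ is the parent of $v$, and that
$$d(i,h_v(r,i))\le147r.\tag{4}$$
At the root, we choose $i$ itself.

Suppose that (4) holds at $u$. We claim that a client $j\in\mathcal D_u$ is within $176\hat r_j$ of $X_u$ if it is exposed at $u$, and within $118\hat r_j$ of $X_u$ otherwise. The first bound holds since $29+147=176$. The second follows by induction on the class. Indeed, $j$ is within $30\hat r_j$ of a client of class at most $\hat r_j/2$, and $30+176/2=118$.

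Now let $(r,i)$ be active at a child $v$ of $u$. If it is active at $u$, we keep its facility. Otherwise take $j\in S_v^r$ with $f_0(j)=i$. This client is not exposed at $u$, so $i$ is within $29r+118r=147r$ of a facility in $X_u$, which we choose. This maintains both conditions.

Each client $j$ is exposed at its own leaf. We set $f(j)=h_j(\hat r_j,f_0(j))$, so that $d(j,f(j))\le176\hat r_j\le352r_j$. Since the sets $X_v$ are nested, $f(\mathcal D_v)\subseteq X_v$. Finally $|X_v|\le\sum_r|f_0(S_v^r)|$, which proves (2). □

**Theorem 4.2** *Let $y$ be a fractional assignment with $y_j(Ball(j,r_j))\ge\beta>0$ for all $j$. One can find, in deterministic polynomial time, an assignment $f$ with $cost(f)\le cost(y)/\beta$ and $d(j,f(j))\le352r_j$ for all $j$. In particular, for $\beta=1$ the facility cost does not increase.*

**Proof.** Apply Lemma 4.1 with $N_j=Ball(j,r_j)$. By (3), the sets $N_j$ for $j\in\Lambda_v$ are disjoint from each other and from $N(W_v)$. So $\beta|\Lambda_v|+y_v(N(W_v))\le|y_v|$, and the claim follows from (2). □

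If some assignment within the budget respects the radii, then linear programming finds a fractional one with $\beta=1$. This gives the second result stated in the introduction.

## 5 Convex objectives

For each client $j$, let $\varphi_j:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $\varphi_j(0)=0$. We assume that its values at rational points are rational and computable in polynomial time. Let OPT be the minimum of $\sum_j\varphi_j(d(j,f(j)))$ subject to $cost(f)\le B$.

Filtering gives suitable radii, but only with $\beta<1$, so Theorem 4.2 would exceed the budget. We compensate by enlarging some radii further. First we determine how much this saves, and then we show that enough can be saved at a small increase in the objective.

### 5.1 A strengthened linear program

Given a guess $M$ for OPT, we minimize $\sum_{i,j}y_{ij}\varphi_j(d(i,j))$ over fractional assignments with $cost(y)\le B$, subject to the following additional constraints. For each node $v$, each $j\in\mathcal D_v$, and each distance $t$ from $j$ to a facility,
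$$\text{if}\quad\sum_{k\in\mathcal D_v}\varphi_k\big((t-d(j,k))^+\big)>M,\quad\text{then require}\quad y_v(\{i:d(i,j)<t\})\ge1.\tag{5}$$

For $M=\mathrm{OPT}$, an optimal assignment satisfies (5). Otherwise every $k\in\mathcal D_v$ would travel at least $t-d(j,k)$, and the objective would exceed OPT. As $M$ varies, only polynomially many different programs arise, and our rounding makes no other use of $M$. So we round the optimal solution of each feasible program, and keep the best result. For the analysis, let $y$ be the solution for $M=\mathrm{OPT}$.

For $0<\theta<1$, let $R_j(\theta)$ be the least $t\ge0$ with $y_j(Ball(j,t))\ge1-\theta$. This is a quantile of the distance of $j$ under $y$, so
$$\sum_j\int_0^1\varphi_j(R_j(\theta))\,d\theta=\sum_{i,j}y_{ij}\varphi_j(d(i,j))\le\mathrm{OPT}.\tag{6}$$
Set $a_j=R_j(1/10)$, $N_j=Ball(j,a_j)$ and $\beta=9/10$. Since $R_j$ is nonincreasing, (6) gives
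$$\sum_j\varphi_j(a_j)\le10\,\mathrm{OPT}.\tag{7}$$

### 5.2 Sites and the facility cost

At each node $v$, scan $\mathcal D_v$ in order of nondecreasing $a_k$. If an earlier representative is within $2a_k$ of $k$, *attach* $k$ to one such representative. Otherwise $k$ becomes a *representative* at $v$, and is attached to itself.

A *site* is a pair $(v,j)$ in which $j$ is a representative at $v$. Let $L$ be the distance from $j$ to the nearest other representative at $v$, or $\infty$ if there is none. The scanning order ensures that $L>2a_j$. The *territory* and the *deficit* of the site are
$$Z(v,j)=\{i\in\mathcal F:d(i,j)<L/2\},\qquad p(v,j)=\big(1-y_v(Z(v,j))\big)^+.$$
The territories at $v$ are disjoint. Also $N_j\subseteq Z(v,j)$, so $p(v,j)\le1/10$. We will use the following fact:
$$\text{if }k\in\mathcal D_v\text{ and }N_k\text{ meets }Z(v,j),\text{ then }d(k,j)\le4a_k.\tag{8}$$
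This is clear if $k$ is attached to $j$. Otherwise $L\le d(k,j)+2a_k$, and so $d(k,j)<a_k+L/2\le2a_k+d(k,j)/2$.

Now let radii $r_k\ge18a_k$ be given. We say that $k$ *reaches* $j$ if $d(k,j)\le r_k$. A site $(v,j)$ is *closed* if every client attached to $j$ at $v$ also reaches another representative at $v$.

**Lemma 5.1** *For these radii, the assignment of Lemma 4.1 satisfies*
$$cost(f)\le cost(y)+\sum_{(v,j)}c_v\,p(v,j)-\frac19\sum_{(v,j)\text{ closed}}c_v.$$

**Proof.** Put $\eta=8/9$, so that $\alpha/(2\beta)\le\eta$. Fix $v$, and for each representative $j$ write $m_j=1-p(v,j)$. Then $9/10\le m_j\le1$ and $m_j\le y_v(Z(v,j))$.

For $k\in\Lambda_v$, let $J(k)$ be the set of representatives that $k$ reaches. It includes the one to which $k$ is attached. By (3), no other member of $\Lambda_v\cup W_v$ reaches a representative in $J(k)$. So the sets $J(k)$ are disjoint, and by (8) the territories of their members avoid $N(W_v)$. Therefore
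$$|\Lambda_v|+\eta\,y_v(N(W_v))\le\eta|y_v|+\sum_{k\in\Lambda_v}\Big(1-\eta\sum_{j\in J(k)}m_j\Big).$$

If $|J(k)|\ge2$, the term for $k$ is negative. If $J(k)=\{j\}$, the site $(v,j)$ is not closed. So the last sum is at most $\sum_{j\text{ not closed}}(1-\eta m_j)$. Since the territories are disjoint, we also have $\eta|y_v|\le|y_v|-(1-\eta)\sum_jm_j$. The right-hand side is therefore at most
$$|y_v|+\sum_{j\text{ not closed}}(1-m_j)-(1-\eta)\sum_{j\text{ closed}}m_j=|y_v|+\sum_jp(v,j)-\sum_{j\text{ closed}}(1-\eta m_j).$$
Each term of the final sum is at least $1/9$. Multiplying by $c_v$, summing, and using (2) proves the lemma. □

### 5.3 Choosing the sites to close

Call a site *deficient* if $p(v,j)>0$. Since $|y_v|\ge1$, such a site has finite $L$. Its *scale* is the power of two $s$ with $s\le L<2s$. Its *core* is
$$I=\{k\in\mathcal D_v:k\text{ is attached to }j\text{ at }v,\text{ and }a_k<s/8\}.$$
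All members of the core are at distance less than $s/4$ from $j$.

**Lemma 5.2** *Let $(v,j)$ be a deficient site with scale $s$ and core $I$.*

1. *If $r_k\ge18a_k$ for all $k$, and $r_k\ge9s/4$ for all $k\in I$, then the site is closed.*
2. *If $k\in I$ and $0<\theta<p(v,j)$, then $R_k(\theta)>s/4$.*
3. $\sum_{k\in I}\varphi_k(s/4)\le\mathrm{OPT}$.
4. *The core of any other deficient site of scale $s$ is disjoint from $I$, contains $I$, or is contained in $I$.*

**Proof.** A client $k$ attached to $j$ is within $2a_k+2s$ of another representative. This is at most $9s/4$ if $k\in I$, and at most $18a_k$ otherwise. This proves part 1.

For part 2, we have $Ball(k,s/4)\subseteq Z(v,j)$. So $y_k(Ball(k,s/4))\le y_v(Z(v,j))<1-\theta$.

For part 3, there is a facility outside $Z(v,j)$, because $y_v(Z(v,j))<1\le|y_v|$. Let $t\ge s/2$ be the distance from $j$ to the nearest one. Then $\{i:d(i,j)<t\}=Z(v,j)$, so the constraint in (5) was not imposed for $v,j,t$. The sum in (5) is thus at most OPT, and $t-d(j,k)\ge s/4$ for all $k\in I$.

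For part 4, form a graph on all clients with $a_k<s/8$, joining those at distance at most $s/2$. The core $I$ is a clique in this graph. Any other vertex of the graph in $\mathcal D_v$ is attached to a different representative. It is therefore at distance more than $L-s/4-s/4\ge s/2$ from $I$. So a nonempty core is a component of the subgraph induced by $\mathcal D_v$. The sets $\mathcal D_v$ are laminar, and hence so are these components. □

**Lemma 5.3** *One can find in polynomial time numbers $\sigma_k\ge0$ with $\sum_k\varphi_k(\sigma_k)\le19\,\mathrm{OPT}$ such that, for the radii $r_k=18a_k+9\sigma_k$,*
$$\sum_{(v,j)\text{ closed}}c_v\ \ge\ 9\sum_{(v,j)}c_v\,p(v,j).\tag{9}$$

**Proof.** A deficient site with an empty core is closed, by part 1 of Lemma 5.2. It contributes at least as much to the left side of (9) as to the right side. Let $\Pi$ be the contribution to the right side of the deficient sites with nonempty cores.

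An *item* is a pair $(s,I)$ consisting of the scale and the nonempty core of a deficient site. Its *profit* is the sum of $c_v$ over all deficient sites $(v,j)$ with this scale and core. Order the items of each scale by inclusion of their cores. By part 4 of Lemma 5.2 they form a forest, in which children have smaller cores than their parents.

The *weight* of $(s,I)$ is the sum of $\varphi_k(s/4)$ over the clients $k\in I$ that belong to no child of this item. An item and its descendants have total weight $\sum_{k\in I}\varphi_k(s/4)$, which is at most OPT by part 3. Call a family of items *hereditary* if it contains the descendants of all its members. We look for a hereditary family of profit at least $\Pi$ and small weight.

Choose $\theta$ uniformly from $(0,1/9)$, and take the items of all sites with $p(v,j)>\theta$, together with their descendants. The item of a site is taken with probability at least $9p(v,j)$, so the expected profit is at least $\Pi$. By part 2, a client $k$ contributes to the weight only at scales with $s/4<R_k(\theta)$, and it contributes at most once at each scale. Convexity gives $\varphi_k(t/2)\le\varphi_k(t)/2$, so its total contribution is at most $2\varphi_k(R_k(\theta))$. By (6), the expected weight is at most $18\,\mathrm{OPT}$.

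Now consider the linear program with a variable $z\in[0,1]$ for each item. It requires that the variable of a child be at least that of its parent and that the total profit be at least $\Pi$, and it minimizes the total weight. The random family shows that it is feasible, with value at most $18\,\mathrm{OPT}$. Compute an optimal vertex.

Group the items with fractional values into connected pieces, joining a child to its parent when their values are equal. All values in one piece can be shifted by the same small amount, in either direction, without violating any constraint except possibly the profit constraint. If there were two pieces, some nonzero combination of their shifts would preserve the profit, which is impossible at a vertex. So there is at most one piece. It consists of an item and some of its descendants, and so has weight at most OPT. Hence the items with $z>0$ form a hereditary family of profit at least $\Pi$ and weight at most $19\,\mathrm{OPT}$.

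Let $\sigma_k$ be the largest value of $s/4$ over the chosen items $(s,I)$ with $k\in I$, or zero if there are none. As the family is hereditary, $\sum_k\varphi_k(\sigma_k)$ is at most its weight. By part 1, all sites of the chosen items are closed, which gives (9). □

We now combine these results.

**Theorem 5.4** *Let $\rho=352\cdot351$, and let the functions $\varphi_j$ satisfy the assumptions at the start of this section. One can find, in deterministic polynomial time, an assignment $f$ with*
$$cost(f)\le B\qquad\text{and}\qquad\sum_j\varphi_j\big(d(j,f(j))/\rho\big)\le\mathrm{OPT}.$$

**Proof.** Apply Lemma 4.1 with the radii of Lemma 5.3. By Lemma 5.1 and (9), we have $cost(f)\le cost(y)\le B$. This part of the argument does not depend on the guess $M$, so all candidate solutions respect the budget.

For the correct guess, we use $d(j,f(j))\le352r_j$, convexity, $\varphi_j(0)=0$, inequality (7) and Lemma 5.3:
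$$\sum_j\varphi_j\Big(\frac{d(j,f(j))}{\rho}\Big)\le\sum_j\varphi_j\Big(\frac{18a_j+9\sigma_j}{351}\Big)\le\frac{18\cdot10+9\cdot19}{351}\,\mathrm{OPT}=\mathrm{OPT}.\qquad\square$$

Taking $\varphi_j(t)=t^p$ gives a $\rho$-approximation for the $\ell_p$ norm of the distances, for any fixed integer $p\ge1$. The case $p=1$ is the median objective.

For the sum of the $h$ largest distances, guess the $h$-th largest distance $\tau$ in an optimal solution, and take $\varphi_j(t)=(t-\tau)^+$. For any vector $x$, the sum of its $h$ largest entries is at most $h\tau+\sum_j(x_j-\tau)^+$, with equality for the optimal distance vector. So this objective also has a $\rho$-approximation.

## 6 Conclusion

We have shown that identical hierarchical facility costs can be imposed as an exact budget, with a constant loss in distance that does not depend on the depth of the tree. This holds for the center objective, for individual radii, and for sums of convex functions of the distances.

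We have not tried to optimize the constants, and the one in Theorem 5.4 is very large. For the center objective, the best achievable ratio lies between 3 and 29 unless P = NP, and it would be interesting to know whether the hierarchy makes the problem strictly harder than $k$-supplier. Our proofs also rely on the costs being identical. We leave open whether an exact budget can be met with a constant loss when the cost trees of different facilities are scalar multiples of each other.
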